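\documentclass{amsart}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[The de Haan--Resnick estimator: a short proof]{A short proof of the weak limit theorem for the de Haan--Resnick estimator in the Gumbel domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G.~S.~Lo found the weak limiting behavior of the de Haan--Resnick tail index estimator for observations attracted to the Gumbel law. We give a short, self-contained proof of his theorem. It rests on the definition of the domain of attraction, the expansion $\log(1+z)\sim z$ and Chebyshev's inequality, and it calls on no theorem about regular variation or order statistics. The continuity and strict monotonicity assumed in the original statement are not needed.
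\end{abstract}

\maketitle

\section{Introduction and results}\label{sec1}

Power laws of Zipf's type are a standard model for sizes and frequencies, and the basic statistical problem about them is to estimate the exponent. Let $X_1,X_2,\dots$ be independent copies of a random variable $X$ with distribution function $F$, and let $X_{1,n}\le\dots\le X_{n,n}$ be the ordered values of the first $n$ of them. When the tail of $e^X$ varies regularly with index $-1/c$, one may estimate $c$ by the statistic of Hill \cite{hill}, or by that of de Haan and Resnick \cite{hr},
\[
T_n=\frac{X_{n,n}-X_{n-k,n}}{\log k},
\]
where the integers $k=k(n)$ satisfy
\begin{equation}
0<k<n,\qquad k\to\infty,\qquad k/n\to0. \tag{K}
\end{equation}
It is shown in \cite{hr} that $T_n$ is consistent and that, under further conditions, $c^{-1}(T_n-c)\log k$ converges to the Gumbel law $\Lambda(x)=\exp(-e^{-x})$.

Lo \cite{lo} determined what happens to $T_n$ when the law of $e^X$ lies instead in the domain of attraction $D(\Lambda)$. Our purpose is to prove his theorem by elementary means. We state it below, prove it in Section~\ref{sec2} and work out examples in Section~\ref{sec3}.

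We first fix the notation. Let $Q(u)=\inf\{x:F(x)\ge u\}$. Lo's hypotheses are
\begin{equation}
F(\log(\cdot))\in D(\Lambda), \tag{H1}
\end{equation}
\begin{equation}
F\text{ is continuous and strictly increasing near its upper endpoint }A. \tag{H2}
\end{equation}
By definition, (H1) means that for some constants $\alpha_n>0$ and $\beta_n$,
\begin{equation}\label{def}
Z_n:=\frac{e^{X_{n,n}}-\beta_n}{\alpha_n}\xrightarrow{d}\xi ,
\end{equation}
where $\xi$ always denotes a random variable with law $\Lambda$. The norming in the theorem is any positive function $r$, slowly varying at zero, that satisfies de Haan's representation \cite{haan}
\begin{equation}\label{rep}
Q(1-u)=c_0+r(u)+\int_u^1\frac{r(v)}{v}\,dv\qquad\text{for all small }u,
\end{equation}
with $c_0$ a constant. That (H1) ensures the existence of such a function is classical; Lemma~\ref{l3} proves it for completeness. A sequence $k$ is said to satisfy $(Kr(\lambda))$ if it satisfies (K) and
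\[
r(1/n)/r(k/n)\to\lambda\in[0,\infty).
\]
Finally, put $D_n=Q(1-1/n)-Q(1-k/n)$.

The following is Theorem 1 of \cite{lo}, with (H2) removed.

\begin{theorem}\label{thm}
Assume {\rm(H1)}.

\noindent{\rm(i)} If $k$ satisfies {\rm(K)}, then $T_n\xrightarrow{P}0$.

\noindent{\rm(ii)} If $k$ satisfies $(Kr(\lambda))$, then
\[
\frac{X_{n,n}-X_{n-k,n}-D_n}{r(k/n)}\xrightarrow{d}\lambda\,\xi .
\]
\end{theorem}

As in \cite[Corollary 1]{lo}, one may pass to logarithms.

\begin{corollary}\label{c1}
If {\rm(H1)} holds and $0<m<A$, then $\log\max(X,m)$ also satisfies {\rm(H1)}, so that Theorem~\ref{thm} applies to it.
\end{corollary}

The proof also gives the exact rate in (i), which \cite[Corollary 3]{lo} computes for particular laws and sequences.

\begin{corollary}\label{c2}
Under {\rm(H1)} and {\rm(K)}, $(T_n\log k)/D_n\xrightarrow{P}1$.
\end{corollary}

\begin{remark}[Earlier work]
The proof in \cite{lo} evaluates $Q$ at uniform order statistics. It uses Karamata's representation for (i), uniform convergence of slowly varying functions on random intervals for (ii), the central limit theorem for intermediate order statistics, and lemmas imported from \cite{loa,lob}. We know of no other published proof. The shortest alternative we know would be assembled from the theory in \cite{hf}: the quantile characterization of $D(\Lambda)$, its transfer to logarithms (see also \cite{deh}), the uniform convergence theorem, Potter's bounds and Smirnov's lemma. Fraga Alves and Neves \cite[Section 4]{fn} treat $X_{n,n}$ and $X_{n-k,n}$ with that theory, for another statistic.

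We keep Lo's splitting of $X_{n,n}-X_{n-k,n}$ into $D_n$ and two fluctuations, but we never evaluate $Q$ or $r$ at a random point, so no uniformity is required. The facts in our lemmas are classical, and it is the economy of the proof that we offer. In particular, Lemma~\ref{l1}(b) is de Haan's $\Pi$-variation, and Lemma~\ref{l3} uses his averaging construction \cite{haan}. Inverting distribution functions and counting exceedances are standard devices, and the positivity argument in Lemma~\ref{l1} is probably folklore. Barbe \cite{barbe} has also treated limit laws of maxima without regular variation.
\end{remark}

\section{Proofs of the results}\label{sec2}

We work with the nondecreasing function $V$ and its unit increment,
\[
V(t)=Q(1-e^{-t}),\qquad \Delta(t)=V(t)-V(t-1),
\]
and we write $s=\log(n/k)$. Thus $D_n=V(\log n)-V(s)$, and $s\to\infty$ under (K). There is one lemma for each of the two order statistics.

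\begin{lemma}\label{l1}
Assume {\rm(H1)}. As $t\to\infty$ and $n\to\infty$,

\noindent{\rm(a)} $\Delta(t)$ is eventually positive and tends to $0$;

\noindent{\rm(b)} $\{V(t+x)-V(t)\}/\Delta(t)\to x$ for each real $x$;

\noindent{\rm(c)} $\xi_n:=\{X_{n,n}-V(\log n)\}/\Delta(\log n)\xrightarrow{d}\xi$.
\end{lemma}

\begin{lemma}\label{l2}
Under {\rm(H1)} and {\rm(K)}, $\eta_n:=\{X_{n-k,n}-V(s)\}/\Delta(s)\xrightarrow{P}0$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{l1}}]
Fix $x$ and let $n=\lfloor e^t\rfloor$. By the definition of $Q$,
\[
e^{V(t+x)}\le\beta_n+\alpha_ny
\quad\Longleftrightarrow\quad
(1-e^{-t-x})^n\le P(Z_n\le y).
\]
The two sides of the last inequality tend to $\Lambda(x)$ and $\Lambda(y)$. So it eventually holds if $y>x$ and eventually fails if $y<x$, which means that
\[
e^{V(t+x)}=\beta_n+\alpha_n\,(x+o(1)).
\]
The left side is positive, so $\liminf\beta_n/\alpha_n\ge-x$. Since $x$ is arbitrary, $\delta_n:=\alpha_n/\beta_n$ is eventually positive and tends to $0$. We may therefore take logarithms, here and in \eqref{def}, and use $\log(1+z)\sim z$:
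\[
V(t+x)=\log\beta_n+\delta_n\,(x+o(1)),\qquad
X_{n,n}=\log\beta_n+\delta_n\,(Z_n+o_P(1)).
\]
The first relation, at $x=0$ and $x=-1$, gives $\Delta(t)\sim\delta_n$, and then (a) and (b). Taking it at $t=\log n$, $x=0$, and subtracting it from the second gives (c).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l2}}]
Fix $\varepsilon>0$, and consider the binomial counts
\[
N=\#\{i\le n:X_i>V(s+\varepsilon)\},\qquad
N'=\#\{i\le n:X_i\ge V(s-\varepsilon)\}.
\]
Since $P(X>V(t))\le e^{-t}\le P(X\ge V(t))$, we have $EN\le ke^{-\varepsilon}$ and $EN'\ge ke^{\varepsilon}$. A binomial variance is at most the mean, so Chebyshev's inequality bounds each of $P(N>k)$ and $P(N'\le k)$ by $k^{-1}(1-e^{-\varepsilon})^{-2}$. Hence, with probability tending to one, $N\le k<N'$, that is,
\[
V(s-\varepsilon)\le X_{n-k,n}\le V(s+\varepsilon).
\]
By Lemma~\ref{l1}(b) at $x=\pm\varepsilon$, this implies $|\eta_n|\le2\varepsilon$ for large $n$.
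\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{c1}}]
Lemma~\ref{l1}(c) says that $F\in D(\Lambda)$. The same is true of the law of $\max(X,m)$, because $P(X_{n,n}>m)\to1$.
\end{proof}

Both parts of the theorem will be read from the identity
\begin{equation}\label{main}
X_{n,n}-X_{n-k,n}-D_n=\Delta(\log n)\,\xi_n-\Delta(s)\,\eta_n .
\end{equation}

\begin{proof}[\textbf{Proof of part (i) of the theorem}]
By the two lemmas, the right side of \eqref{main} tends to $0$ in probability. The interval $[s,\log n]$ is covered by $\lceil\log k\rceil$ unit steps, so by Lemma~\ref{l1}(a),
\[
0\le D_n\le\lceil\log k\rceil\,\sup_{t\ge s}\Delta(t)=o(\log k).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of part (ii) of the theorem}]
Put $\rho(t)=r(e^{-t})$. It is enough to show that $\Delta(t)\sim\rho(t)$. Indeed, the right side of \eqref{main} divided by $r(k/n)=\rho(s)$ is then
\[
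(\lambda+o(1))\,\xi_n-(1+o(1))\,\eta_n\xrightarrow{d}\lambda\,\xi .
\]
For large $t$, \eqref{rep} reads
\begin{equation}\label{rep2}
V(t)=c_0+\rho(t)+\int_0^t\rho(y)\,dy .
\end{equation}
Thus $d(e^t\rho(t))=e^t\,dV(t)\ge0$ as Stieltjes measures, and $e^t\rho(t)$ is eventually nondecreasing. For $0\le x\le1$, the ratio $\rho(t-x)/\rho(t)$ therefore lies between $0$ and $e$, and it tends to $1$ by the definition of slow variation. By \eqref{rep2} and bounded convergence,
\[
\frac{\Delta(t)}{\rho(t)}=1-\frac{\rho(t-1)}{\rho(t)}+\int_0^1\frac{\rho(t-x)}{\rho(t)}\,dx\longrightarrow1.\qedhere
\]
\end{proof}

This completes the proof of the theorem. The next lemma played no part in it, and serves only to show that a function $r$ as in the statement is always available.

\begin{lemma}\label{l3}
Under {\rm(H1)}, \eqref{rep} holds for some positive $r$ slowly varying at zero.
\end{lemma}

\begin{proof}
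Lemma~\ref{l1}(b) gives $\Delta(t+x)/\Delta(t)\to x-(x-1)=1$. Choose $t_0>2$ so that $0<\Delta(t-1)\le2\Delta(t)$ for $t\ge t_0$, and for such $t$ put
\[
\rho(t)=\int_0^\infty\bigl\{V(t)-V(\max(t-x,t_0))\bigr\}\,e^{-x}\,dx .
\]
Summing unit increments, we see that the term in braces lies between $0$ and $(1+2+\dots+2^{\lfloor x\rfloor})\Delta(t)\le2^{x+1}\Delta(t)$. Since $2<e$, dominated convergence and Lemma~\ref{l1}(b) give $\rho(t)/\Delta(t)\to\int_0^\infty xe^{-x}dx=1$. Hence $\rho$ is eventually positive and $\rho(t+x)/\rho(t)\to1$. Moreover,
\[
V(t)-\rho(t)=e^{-t}\Bigl(e^{t_0}V(t_0)+\int_{t_0}^te^yV(y)\,dy\Bigr)
\]
is locally absolutely continuous, with derivative $\rho$ almost everywhere. Redefine $\rho$ to be $1$ on a sufficiently long initial interval. Then \eqref{rep2} holds for large $t$ with a suitable $c_0$, and $r(u)=\rho(\log(1/u))$ is the required function.
\end{proof}

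\begin{proof}[\textbf{Proof of Corollary \ref{c2}}]
For fixed $x>0$ and large $n$, both $V(s+x)-V(s)$ and $V(\log n)-V(\log n-x)$ are at most $D_n$. By Lemma~\ref{l1}(b), $\Delta(s)$ and $\Delta(\log n)$ are therefore $o(D_n)$. Now divide \eqref{main} by $D_n$.
\end{proof}

\section{Examples}\label{sec3}

Since $r(u)\sim\Delta(\log(1/u))$, all the constants can be read from $V$. Below, $Y$ is a standard exponential variable.

\medskip
\noindent 1) \textbf{Exponential case}: $e^X=Y$. Here (H1) holds, $V(t)=\log t$ and $\Delta(t)\sim1/t$. If $k$ satisfies (K) and $\log k/\log n\to\theta\in[0,1]$, then $\lambda=1-\theta$ and
\[
\log(n/k)\Bigl(T_n\log k-\log\frac{\log n}{\log(n/k)}\Bigr)\xrightarrow{d}(1-\theta)\,\xi .
\]
For $k=\lfloor\sqrt n\rfloor$ we recover $\frac12(\log n)T_n\xrightarrow{P}\log2$, the limit simulated in \cite[Section 3]{lo}.

\medskip
\noindent 2) \textbf{A discrete case}: $e^X=\lceil Y^2\rceil$. Hypothesis (H2) fails, but \eqref{def} holds with $\beta_n=(\log n)^2$ and $\alpha_n=2\log n$. The theorem applies, with $V(t)=\log\lceil t^2\rceil$ and $\Delta(t)\sim2/t$.

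\medskip
\noindent 3) \textbf{Pareto case}: $X=Y$. Now $V(t)=t$ and $\Delta=1$, so (H1) fails by Lemma~\ref{l1}(a), and $T_n\xrightarrow{P}1$ by \cite{hr}. Comparison with the first example shows that part (i) need not survive the replacement of $X$ by $e^X$, contrary to what is stated in \cite[Corollary 2]{lo}.

\section{Conclusions}\label{sec4}

Lo's theorem comes from two observations. First, $e^X$ is positive while the Gumbel law is unbounded below. This forces $\alpha_n/\beta_n\to0$, so the logarithm is asymptotically linear on the scale of the extremes and the unit increments of $V$ tend to zero. Second, a binomial count traps $X_{n-k,n}$ between two neighboring quantiles. Neither observation requires any regularity of $F$ beyond (H1), and in applications $r(u)$ may be replaced by the explicit difference $Q(1-u)-Q(1-eu)$.

\begin{thebibliography}{99}

\bibitem{barbe} Barbe, Ph. (2008). An elementary approach to extreme values theory. arXiv:0811.0753.

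\bibitem{deh} Dekkers, A.~L.~M., Einmahl, J.~H.~J. and de Haan, L. (1989). A moment estimator for the index of an extreme-value distribution. \emph{Ann. Statist.} 17, 1833--1855.

\bibitem{fn} Fraga Alves, I. and Neves, C. (2013). Estimation of the finite right endpoint in the Gumbel domain. arXiv:1306.1452.

\bibitem{haan} de Haan, L. (1970). \emph{On Regular Variation and its Application to the Weak Convergence of Sample Extremes}. Mathematical Centre, Amsterdam.

\bibitem{hf} de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer, New York.

\bibitem{hr} de Haan, L. and Resnick, S.~I. (1980). A simple asymptotic estimate for the index of a stable distribution. \emph{J. Roy. Statist. Soc. B} 42, 83--87.

\bibitem{hill} Hill, B.~M. (1975). A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.} 3, 1163--1174.

\bibitem{loa} Lo, G.~S. (1986). Asymptotic behavior of Hill's estimate and applications. \emph{J. Appl. Probab.} 23, 922--936.

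\bibitem{lob} Lo, G.~S. (1989). A note on the asymptotic normality of sums of extreme values. \emph{J. Statist. Plann. Inference} 22; arXiv:1607.04848.

\bibitem{lo} Lo, G.~S. (2014). The weak limiting behavior of the de Haan--Resnick estimator of the exponent of a stable distribution. arXiv:1405.6751. (Part of a 1986 thesis, Universit\'e Paris VI.)

\end{thebibliography}

\end{document}
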